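# Permutation-Rank Matrix Completion: A Square-Root Law for Efficient Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Low permutation rank is a nonparametric relaxation of low nonnegative rank. Suppose each entry of an $n\times n$ matrix of permutation rank $\rho$ is observed, with noise, with probability $p$. The minimax error is $\rho/(np)$ up to logarithms, while the best known polynomial-time guarantee is $\rho/\sqrt{np}$. We study this discrepancy and identify $\sqrt{\rho/(np)}$ as the rate of efficient estimation for $\rho\ge2$. We prove that singular value thresholding attains this rate up to a factor $\sqrt{\log\rho}$. Under the planted clique hypothesis, no polynomial-time estimator improves on it by a polynomial factor when $\rho/p=n^{o(1)}$, even for a fully observed matrix with $\rho=2$. For low-degree polynomial estimators, we prove an unconditional matching lower bound whenever $2\le\rho\le\sqrt{n/p}$. This range contains every nontrivial rank $\rho\ge 2$ if $p\le n^{-1/3}$.

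## 1 Introduction

Permutation-based models replace parametric assumptions by monotonicity in an unknown order. They are widely studied in ranking and crowdsourcing (Chatterjee, 2015; Shah et al., 2017). For matrix completion, Shah et al. (2019a) introduced the *permutation rank*: the number of monotone components needed to express a matrix, where each component has its own row and column orders. They showed that the minimax error at permutation rank $\rho$ is $\rho/(np)$ up to logarithms, as it is for ordinary rank. Their optimal estimator searches over permutations. Their efficient estimator, singular value thresholding (SVT), is guaranteed error $\rho/\sqrt{np}$.

For $\rho=1$, sorting algorithms have since reduced the efficient rate from $(np)^{-1/2}$ to $(np)^{-5/6}$ (Mao et al., 2020; Liu & Moitra, 2020; Pilliat et al., 2024). For $\rho\ge2$, we know of no better algorithm than SVT and no computational lower bound. Three issues stand in the way. (1) The existing analysis of SVT is vacuous once $\rho\ge\sqrt{np}$, although consistency is possible almost up to $\rho=np$. (2) Sorting algorithms rely on row sums, and it is unclear what these reveal when there are several orders. (3) The components are nonnegative and their sum is at most one, so a hard instance for small $\rho$ cannot simply be superposed many times.

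We address the three issues and obtain the following bounds for $\rho\ge2$. Logarithmic factors, and the factor $n^{-\epsilon}$ in Proposition 2, are omitted.

| Bound | Error | Range |
|---|---|---|
| Minimax rate (Shah et al., 2019a) | $\rho/(np)$ | $\rho\le np$ |
| SVT (Shah et al., 2019a) | $\rho/\sqrt{np}$ | nontrivial for $\rho\le\sqrt{np}$ |
| **SVT (Proposition 1)** | $\sqrt{\rho/(np)}$ | $np\ge\log n$ |
| **Planted clique lower bound (Proposition 2)** | $(\rho/p)^{1/4}/\sqrt n$ | $\rho\le np$ |
| **Low-degree lower bound (Proposition 3)** | $\sqrt{\rho/(np)}$ | $\rho\le\min\{np,\sqrt{n/p}\}$ |

Under the planted clique hypothesis, the minimax rate is therefore not attainable in polynomial time, and the progress made for $\rho=1$ does not extend to $\rho=2$. The two lower bounds are complementary. The first applies to every polynomial-time estimator and is tight when $\rho/p=n^{o(1)}$. The second applies to polynomials and gives the joint dependence on $n$, $p$ and $\rho$.

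**Related works on computational lower bounds.** Schramm & Wein (2022) developed the cumulant method for low-degree estimation. Luo & Gao (2024) used it to give evidence that SVT is optimal among efficient methods for block models. Kothari et al. (2023) related one planted clique to many disjoint ones. Our instances for $\rho=2$ are block models of this kind. For growing $\rho$, we introduce a prior made of many dependent block models, whose supports are arranged by polynomials over a finite field. Appendix D gives further comparisons and credits.

## 2 Background

Call a nonnegative matrix *monotone* if its rows and columns can be permuted so that its entries are nondecreasing along every row and column. Nonnegative rank-one matrices are monotone. Monotonicity is preserved by repeating rows or columns, padding with zero rows or columns, and adding a nonnegative constant. Let $\mathcal P_\rho$ be the set of matrices in $[0,1]^{n\times n}$ that are sums of at most $\rho$ monotone matrices.

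We use the observation model of Shah et al. (2019a). Each position belongs to a mask $\Omega$ independently with probability $p$. For $(i,j)\in\Omega$, we observe independent bits $Y_{ij}\sim\mathrm{Ber}(M_{ij})$. The risk of an estimator is
$$
R(\widehat M)=\sup_{M\in\mathcal P_\rho}\ \frac1{n^2}\,\mathbb E\|\widehat M-M\|_F^2 .
$$
Logarithms are natural, and $C,C_0$ denote universal constants.

**Singular value thresholding.** Let $Z_{ij}=Y_{ij}/p$ on $\Omega$ and $Z_{ij}=0$ elsewhere. SVT deletes the singular values of $Z$ below $\tau=2C_0\sqrt{n/p}$ and clips the entries of the result to $[0,1]$. It does not use $\rho$.

**The planted clique hypothesis.** Consider distinguishing $G(V,1/2)$ from the same graph with a clique planted on $\lceil V^{1/2-\gamma}\rceil$ random vertices. The hypothesis states that, for every fixed $\gamma\in(0,1/2)$, no polynomial-time test has both error probabilities tending to zero along an infinite sequence of sizes $V$. Tests may be randomized and non-uniform.

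**Low-degree estimators.** An estimator has *degree $D$* if, for every mask, each of its entries is a polynomial of degree at most $D$ in the observed bits. The coefficients may depend arbitrarily on the mask. Failure at polylogarithmic degree is standard evidence of computational hardness, though not a proof of it.

## 3 Analysis

This section explains the three issues informally. The formal statements are in Section 4.

### 3.1 Accumulation of Approximation Errors

SVT succeeds when $M$ is close to a matrix of low rank. One monotone component has a rank-$k$ approximation with normalized squared error $O(1/k)$. The triangle inequality over $\rho$ components gives $O(\rho^2/k)$, which leads to the rate $\rho/\sqrt{np}$.

We approximate every component *from below*. The total residual then has entries in $[0,1]$, so its squared norm is at most the sum of its entries. This sum is additive over components. It is also determined by row sums, because the $\ell_1$ distance between two rows of a monotone matrix equals the difference of their sums. The factor $\rho^2$ disappears from the error.

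### 3.2 The Cancellation Issue

In one monotone component, the row sums over any set of columns are ordered as the rows are. Two components with opposite orders can cancel this information. For row labels $u_i$ and column labels $v_j$,
$$
\mathbf 1\{u_i\ge v_j\}+\mathbf 1\{u_i\le v_j\}=1+\mathbf 1\{u_i=v_j\}.\tag{1}
$$
Both terms on the left are monotone. Hence a constant plus any number of disjoint blocks has permutation rank at most two. In particular, $\mathcal P_2$ contains matrices with about $\sqrt n$ blocks, each of side just below the planted clique threshold $\sqrt n$.

### 3.3 The Offset Issue

Eq. 1 adds a constant offset on the whole rectangle where it is used. Using it $\rho/2$ times on the full matrix forces the amplitude down to order $1/\rho$. Using it on the tiles of a known grid preserves the amplitude, but each tile can then be estimated separately, and we gain only a factor $\rho^{1/4}$. Placing the tiles at random does not hide them, since their offsets are visible.

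Our solution is to place about $\rho$ tiles so that the columns have only about $\rho$ distinct patterns of tile membership. The total offset then has few distinct columns, and about $\rho$ further components make it constant. The price is that column labels are only pairwise independent across layers. Controlling this dependence is the main step of the low-degree proof.

## 4 Efficient Rates for Low Permutation Rank

### 4.1 Singular Value Thresholding

We first make the argument of Section 3.1 precise.

**Fact 1.** *For every $M\in\mathcal P_\rho$ and integer $k\ge1$, there is a matrix $L$ of rank at most $2\rho k\log(e\rho)$ with $\|M-L\|_F^2\le2n^2/k$.*

**Proposition 1** (Upper bound). *If $n\ge2$ and $p\ge(\log n)/n$, then for every $\rho\ge1$,*
$$
R(\widehat M_{\rm SVT})\le C\sqrt{\frac{\rho\log(e\rho)}{np}} .
$$

Both proofs are in Appendix A. SVT is thus consistent whenever $\rho\log(e\rho)=o(np)$, which is within a logarithm of the statistical limit.

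### 4.2 Polynomial-Time Estimators

**Proposition 2** (Planted clique lower bound). *Assume the planted clique hypothesis and fix $\epsilon>0$. Let $\rho=\rho_n$ and $p=p_n$ satisfy $2\le\rho\le np$. Every polynomial-time estimator satisfies, for all large $n$,*
$$
R(\widehat M)\ge n^{-1/2-\epsilon}\,(\rho/p)^{1/4}.
$$

The proof is in Appendix B. The bound exceeds the minimax rate by a polynomial factor whenever $\rho/p\le n^{2/3-\delta}$ for a fixed $\delta>0$. When $\rho/p=n^{o(1)}$, Propositions 1 and 2 show that the best polynomial-time risk is $n^{-1/2+o(1)}$, whereas the minimax risk is $n^{-1+o(1)}$.

### 4.3 Low-Degree Estimators

#### 4.3.1 A Prior with Hidden Tiles

Fix $D\ge1$. If $\rho\ge12$, let $q$ be the largest prime with $3q^2\le\rho$. Otherwise let $q=1$. Bertrand's postulate gives $q^2\ge\rho/12$. Set
$$
t=D+1,\qquad h=\frac1{8t^8},\qquad k=\left\lceil\frac{\sqrt{np}}{q}\right\rceil,\qquad Q=qk .
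$$
Draw the following objects independently and uniformly:

- for each row $i$, a monic polynomial $f_i$ of degree $t$ over $\mathbb Z_q$;
- for each column $j$, an affine function $g_j(a)=g_{j0}+g_{j1}a$ over $\mathbb Z_q$;
- for each $i$, $j$ and *layer* $a\in\mathbb Z_q$, labels $u_{ia},v_{ja}\in[k]$ and signs $s_{ia},s'_{ja}\in\{\pm1\}$.

When $q=1$, there is one layer and $f_i=g_j=0$. Define
$$
B^{a}_{ij}=s_{ia}s'_{ja}\,\mathbf 1\{f_i(a)=g_j(a)\}\,\mathbf 1\{u_{ia}=v_{ja}\},\qquad B=\sum_{a\in\mathbb Z_q}B^a,\qquad M=\frac12+hB.\tag{2}
$$
Each layer is a signed block model with $Q\ge\sqrt{np}$ classes. The functions $f_i$ and $g_j$ confine the layers to tiles with little overlap.

**Fact 2.** *Every matrix $M$ produced by Eq. 2 belongs to $\mathcal P_\rho$. Moreover, $|B_{ij}|\le t$, $\mathbb EB_{ij}=0$ and $\mathbb EB_{ij}^2=1/k$.*

#### 4.3.2 The Matching Lower Bound

On this prior, no polynomial of degree $D$ does much better than the constant $1/2$.

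**Proposition 3** (Low-degree lower bound). *Let $1/n\le p\le1$, $2\le\rho\le\sqrt{n/p}$ and $D\ge1$. Every estimator of degree $D$ satisfies*
$$
R(\widehat M)\ge\frac{1}{1000\,(D+1)^{16}}\,\min\left\{1,\sqrt{\frac{\rho}{np}}\right\}.
$$

Fact 2 and Proposition 3 are proved in Appendix C. For polylogarithmic $D$, the bound matches Proposition 1 up to logarithms. If $np/\rho$ is polynomially large, a polynomial gap to the minimax rate persists up to a small polynomial degree. The condition $\rho\le\sqrt{n/p}$ holds wherever the earlier SVT guarantee is nontrivial. If $p\le n^{-1/3}$, it holds for every $\rho\le np$.

## 5 Example: A Mixture of Two Rankings

Consider $n$ items and two equally large populations, each with a strict ranking of the items. Every pair is compared once, by an independently chosen person. Let $M_{ij}$ be the probability that $i$ is preferred to $j$, with $M_{ii}=1/2$. There are at most $(n!)^2$ such matrices, so least squares has risk $O((\log n)/n)$.

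**Corollary 1.** *In this model, SVT has risk $O(n^{-1/2})$. Under the planted clique hypothesis, no polynomial-time estimator has risk $O(n^{-1/2-\epsilon})$ for any fixed $\epsilon>0$.*

The proof is in Appendix B.2. The full square-root loss thus appears even when every individual answers without noise.

## 6 Closing Remarks

We showed that SVT attains the square root of the minimax rate for low permutation-rank matrices, up to a logarithm. For $\rho\ge2$, this rate is optimal among polynomial-time estimators when $\rho/p=n^{o(1)}$, assuming planted clique. It is optimal among low-degree estimators when $\rho\le\sqrt{n/p}$. Our bounds do not match when $\sqrt{n/p}\ll\rho\ll np$, a range that is nonempty only for $p\gg n^{-1/3}$. Our lower bounds do not apply to $\rho=1$.

## A Mathematical details for singular value thresholding

### A.1 Proof of Fact 1

Write $M=\sum_{\ell=1}^\rho X^\ell$ with each $X^\ell$ monotone. Since $0\le X^\ell\le M\le1$ entrywise, all row sums lie in $[0,n]$.

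Cover $[0,n/\rho)$ by $k$ bins of equal length. Cover $[n/\rho,n]$ by consecutive bins whose endpoints have ratio $1+1/k$. As $\log(1+1/k)\ge1/(2k)$, the number of bins is at most
$$
k+1+2k\log\rho\le2k\log(e\rho).
$$
Two numbers $s'\le s$ in the same bin satisfy $s-s'\le s/k+n/(\rho k)$.

Group the rows of $X^\ell$ by the bin containing their sum. The rows are totally ordered entrywise, so each group has a smallest row. Replace every row by the smallest row of its group, and call the result $L^\ell$. Then $0\le L^\ell\le X^\ell$, the rank of $L^\ell$ is at most the number of bins, and
$$
\sum_{ij}(X^\ell-L^\ell)_{ij}\le\frac1k\sum_{ij}X^\ell_{ij}+\frac{n^2}{\rho k}.
$$
The matrix $L=\sum_\ell L^\ell$ satisfies the rank bound. Since $0\le M-L\le1$,
$$
\|M-L\|_F^2\le\sum_{ij}(M-L)_{ij}\le\frac1k\sum_{ij}M_{ij}+\frac{n^2}k\le\frac{2n^2}k.\qquad\square
$$

### A.2 Proof of Proposition 1

We use the following consequence of Bandeira & van Handel (2016, Corollary 3.12 and Remark 3.13). Suppose an $n\times n$ matrix has independent centered entries, with variances at most $\sigma^2$ and magnitudes at most $K$. Then its operator norm is at most $C(\sigma\sqrt n+K\sqrt{\log n})$ with probability at least $1-1/n$.

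Apply this to $\Delta=Z-M$ with $\sigma^2=K=1/p$. Since $np\ge\log n$, a suitable $C_0$ gives $\|\Delta\|_{\rm op}\le\tau/2$ with probability at least $1-1/n$. We work on this event.

Before clipping, the SVT output $\widetilde M$ minimizes $\|Z-A\|_F^2+\tau^2\operatorname{rank}(A)$ over $A$. Let $\tilde r$ be its rank, and let $L$ be any matrix of rank $r$. Then
$$
\|\widetilde M-M\|_F^2\le\|L-M\|_F^2+2\langle\Delta,\widetilde M-L\rangle+\tau^2(r-\tilde r).
$$
The middle term satisfies
$$
2\langle\Delta,\widetilde M-L\rangle\le\tau\sqrt{r+\tilde r}\,\|\widetilde M-L\|_F\le\tau^2(r+\tilde r)+\tfrac12\|\widetilde M-M\|_F^2+\tfrac12\|L-M\|_F^2 .
$$
Hence $\|\widetilde M-M\|_F^2\le3\|L-M\|_F^2+4\tau^2r$. Clipping does not increase the error, and it bounds the normalized error by one off the event. Fact 1 gives
$$
R(\widehat M_{\rm SVT})\le\frac6k+\frac{32C_0^2\,\rho k\log(e\rho)}{np}+\frac1n .
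$$
If $np\ge\rho\log(e\rho)$, choose $k=\lceil\sqrt{np/(\rho\log(e\rho))}\rceil$. Otherwise the claim follows from $R\le1$. $\square$

## B Mathematical details for the planted clique reduction

### B.1 Proof of Proposition 2

We may assume $\epsilon<1/4$. Suppose a polynomial-time estimator violates the bound for infinitely many $n$. All limits below are along these $n$. Put
$$
J=\lfloor\sqrt{\rho/2}\rfloor,\qquad b=\lfloor p^{-1/2}\rfloor,\qquad N=\lfloor n/(Jb)\rfloor .
$$
Then $N\asymp n\sqrt{p/\rho}$, and $\sqrt n\le N\le n$ for large $n$. The estimator runs in time polynomial in $N$ and has risk $R=O(N^{-1/2-\epsilon})$.

We construct a test for planted clique with $V=\lceil N\log N\rceil$ and $\gamma=\epsilon/2$. Define
$$
\theta_0=\frac{\lceil V^{1/2-\gamma}\rceil}{V},\qquad K=\lceil1/\theta_0\rceil,\qquad\theta=\frac{\theta_0}{1+(K-1)\theta_0}.
$$
These satisfy $\theta=\theta_0(1-(K-1)\theta)$, $K\theta\ge1/2$ and $\theta=N^{-1/2-\epsilon/2+o(1)}$. We describe the test and analyze it first on a planted input.

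**Step 1: restrict to a bipartite graph.** Let $A$ be the adjacency matrix between two fixed disjoint sets of $N$ vertices. For an urn with $V$ balls of two colors, $2N$ draws with and without replacement differ by $O(N/V)$ in total variation (Diaconis & Freedman, 1980). Up to an $o(1)$ error, we may therefore assume that each of these vertices is in the clique independently with probability $\theta_0$.

**Step 2: add disjoint blocks.** Independently give each row and column a label in $\{2,\dots,K\}$, each label having probability $\theta$, and otherwise leave it *free*. Define
$$
W_{ij}=\begin{cases}A_{ij}&\text{if $i$ and $j$ are both free,}\\ 1&\text{if $i$ and $j$ have the same label,}\\ \text{a fresh fair bit}&\text{otherwise.}\end{cases}
$$
For the analysis, give label $1$ to the free clique vertices, label $0$ to the other free rows, and label $-1$ to the other free columns. The resulting labels $u_i,v_j$ are independent and take each value in $[K]$ with probability $\theta$. Given the labels, the entries of $W$ are independent, with
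$$
W_{ij}\sim\mathrm{Ber}\big((1+\Gamma_{ij})/2\big),\qquad\Gamma_{ij}=\mathbf 1\{u_i=v_j\}.
$$

**Step 3: build a completion instance.** Partition an $n\times n$ array into a $J\times J$ grid of tiles with sides at least $Nb$. Assign $(\Gamma,W)$ to a uniformly random tile, and assign independent simulated copies to the others. In each tile, expand every entry of $\Gamma$ into a $b\times b$ cell, and give leftover rows and columns the labels $0$ and $-1$.

Let $r_0=\lceil\log n\rceil$ and $\eta=1/(4r_0)$. On each tile define
$$
M=\tfrac12+\eta\mathbf 1\{u=v\}=\big(\tfrac12-\eta+\eta\mathbf 1\{u\ge v\}\big)+\eta\mathbf 1\{u\le v\}.
$$
This uses $2J^2\le\rho$ monotone components, so $M\in\mathcal P_\rho$.

Sample a mask. Since $b^2p\le1$, the probability that some cell has more than $r_0$ observed positions is at most $n^2/r_0!=o(1)$. In that case the test answers "no clique".

For a cell with $r\le r_0$ observed positions, put $P_0=\mathrm{Ber}(1/2)^{\otimes r}$ and $P_1=\mathrm{Ber}(1/2+\eta)^{\otimes r}$. As $(1+2\eta)^r<2$, the measure $2P_0-P_1$ is a probability distribution. Draw the observations of the cell from $P_1$ if its entry of $W$ is $1$, and from $2P_0-P_1$ otherwise. They have law $P_1$ when $\Gamma_{ij}=1$ and law $P_0$ when $\Gamma_{ij}=0$. Observed leftover positions receive fair bits.

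The joint law of the labels, the chosen tile and the observations is thus within $o(1)$ of an ideal experiment. In that experiment, the observations follow the completion model for $M$, and the chosen tile is independent of both. All sampling can be done in polynomial time with a further $o(1)$ error.

**Step 4: recover the hidden block.** Run the estimator. In the chosen tile, let $\widehat\Gamma_{ij}$ be the average of $(\widehat M-1/2)/\eta$ over cell $(i,j)$. In the ideal experiment, Jensen's inequality gives
$$
\mathbb E\|\widehat\Gamma-\Gamma\|_F^2\le\frac{n^2R}{J^2b^2\eta^2}=O(N^{3/2-\epsilon}\log^2n)=o(\theta N^2).
$$
Let $S=\{i:u_i=1\}$ and $T=\{j:v_j=1\}$. Renaming the labels $1,\dots,K$ preserves their law and does not change $M$. The expected squared error in the rows of $S$ is therefore at most a fraction $1/K$ of the total, which is $o(\theta^2N^2)$.

With probability $1-o(1)$, both $|S|$ and $|T|$ are $(1+o(1))\theta N$. By Markov's inequality, with probability $1-o(1)$ some row $i\in S$ has squared error $o(\theta N)$. For this row, the set
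$$
\widehat T_i=\{j:\widehat\Gamma_{ij}>1/2\}
$$
differs from $T$ in $o(\theta N)$ elements. Likewise, for some column $j$, the set $\widehat S_j=\{i:\widehat\Gamma_{ij}>1/2\}$ differs from $S$ in $o(\theta N)$ elements. By Step 3, these conclusions also hold with probability $1-o(1)$ in the actual experiment.

**Step 5: test.** Answer "clique" if, for some $i$ and $j$, both $\widehat S_j$ and $\widehat T_i$ have size at least $\theta N/2$ and $A$ has density at least $3/4$ on $\widehat S_j\times\widehat T_i$.

On a planted input, $A$ equals one on $S\times T$. By Step 4, the test is correct with probability $1-o(1)$.

On an unplanted input, Hoeffding's inequality and a union bound over all pairs of sets bound the error probability by
$$
\sum_{\theta N/2\le x,y\le N}N^{x+y}e^{-xy/8}=o(1).
$$
This contradicts the planted clique hypothesis. $\square$

### B.2 Proof of Corollary 1

The comparison matrix of one ranking is monotone, so $M\in\mathcal P_2$. Set the diagonal of the data matrix to $1/2$. The noise is the sum of its upper and lower triangular parts, each with independent entries. Its operator norm is $O(\sqrt n)$ with probability $1-O(1/n)$, and Appendix A.2 gives the upper bound.

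For the lower bound, take $N=\lfloor n/2\rfloor$ and run Steps 1 and 2. Make one item for each row and each column. If $n$ is odd, add a row item with label $0$.

The first ranking sorts by the scores $u_i+1/2$ and $v_j$. The second sorts by the scores $-u_i+1/2$ and $-v_j$. Ties occur only within a side, and the two rankings break them in opposite ways. Comparisons within a side are then fair coins. By Eq. 1, row item $i$ beats column item $j$ with probability $(1+\Gamma_{ij})/2$. Thus $W$, completed with fair coins, is a sample from the mixture. Steps 4 and 5 apply with $J=b=1$ and $\eta=1/2$. $\square$

## C Proof of the low-degree lower bound

### C.1 Proof of Fact 2

For $a,y\in\mathbb Z_q$, define the tile
$$
T_{a,y}=\{i:f_i(a)=y\}\times\{j:g_j(a)=y\}.
$$
Layer $B^a$ is supported on the disjoint tiles $T_{a,y}$, $y\in\mathbb Z_q$. The number of tiles containing $(i,j)$ is
$$
N_{ij}=|\{a:f_i(a)=g_j(a)\}|.
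$$
For prime $q$, the polynomial $f_i-g_j$ is monic of degree $t\ge2$, so $N_{ij}\le t$. For $q=1$, we have $N_{ij}=1$. Hence $|B_{ij}|\le t$ and $M\in[0,1]^{n\times n}$. Independence of the signs gives $\mathbb EB_{ij}=0$ and $\mathbb EB_{ij}^2=q/Q=1/k$.

Fix a tile $T_{a,y}$. Give its rows the positions $x=2u_{ia}+\mathbf 1\{s_{ia}=1\}$ and its columns the positions $x'=2v_{ja}+\mathbf 1\{s'_{ja}=1\}$. On the tile, $B^a$ is a function of $(x,x')$ that has magnitude at most one and vanishes when $|x-x'|\ge2$. Let
$$
F(x,x')=2\max\{-2,\min\{2,x-x'\}\}.
$$
Consider a unit increase of $x$ or a unit decrease of $x'$. Such a step never decreases $F$. If it changes $B^a$, then $|x-x'|\le1$ before or after the step, so $F$ increases by $2$, while $B^a$ changes by at most $2$. Also $|F|\le4$ and $|F+B^a|\le4$. Thus $4+F+B^a$ and $4-F$ are monotone on the tile, and their sum is $8+B^a$.

Now write
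$$
M_{ij}=\sum_{a,y}h\,(8+B^a_{ij})\,\mathbf 1\{(i,j)\in T_{a,y}\}+\Big(\frac12-8hN_{ij}\Big).
$$
The first term is a sum of $2q^2$ monotone matrices. The second is nonnegative because $8ht\le1/2$. It depends on $j$ only through $g_j$, so it is a sum of at most $q^2$ nonnegative rank-one matrices. For prime $q$, the total is at most $3q^2\le\rho$. For $q=1$, the second term is constant and can be added to one of the two components. $\square$

### C.2 Reduction to cumulants

The joint cumulant of $X_1,\dots,X_r$ is
$$
\kappa(X_1,\dots,X_r)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{P\in\pi}\mathbb E\prod_{i\in P}X_i,\tag{3}
$$
where $\pi$ ranges over the partitions of $[r]$. The absolute values of the coefficients sum to at most $r^r$. Cumulants are multilinear. They vanish if the arguments split into two independent nonempty groups. In particular, they vanish if $r\ge2$ and one argument is constant.

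For a set $G$ of matrix positions, write $\kappa_G=\kappa\big(B_{11},(B_e)_{e\in G}\big)$. The next lemma is the binary cumulant bound of Schramm & Wein (2022). We include its short proof.

**Lemma 1.** *Fix a mask $\Omega$. Every polynomial $P$ of degree at most $D$ in the observed bits satisfies*
$$
\mathbb E(P-B_{11})^2\ge\frac1k-\sum_{G\subseteq\Omega,\ |G|\le D}(16h^2)^{|G|}\kappa_G^2 .
$$

*Proof.* Given $B$, the signs $y_e=2Y_e-1$ are independent with means $x_e=2hB_e\in[-1/2,1/2]$. We may generate $y_e$ as an independent fair sign $z_e$ with probability $1/2$, and otherwise as a sign of mean $2x_e$.

Write $P=\sum_Uc_Uy^U$, where $U\subseteq\Omega$, $|U|\le D$ and $y^U=\prod_{e\in U}y_e$. Put $d_G=\sum_{U\supseteq G}c_U\,\mathbb Ex^{U\setminus G}$. Then $\mathbb E[P\mid z]=\sum_G2^{-|G|}d_Gz^G$, so
$$
\mathbb EP^2\ge\sum_G4^{-|G|}d_G^2.
$$
The moment–cumulant identity $\mathbb E[B_{11}x^U]=\sum_{G\subseteq U}(2h)^{|G|}\kappa_G\,\mathbb Ex^{U\setminus G}$ gives
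$$
\mathbb E[B_{11}P]=\sum_G(2h)^{|G|}\kappa_Gd_G.
$$
Let $\Sigma$ be the sum in the statement. By Cauchy–Schwarz, $\mathbb E[B_{11}P]\le\sqrt{\Sigma\,\mathbb EP^2}$. Expanding $\mathbb E(P-B_{11})^2$ proves the claim. $\square$

### C.3 Bounding the cumulants

View positions as edges between row vertices and column vertices. Let $\bar G$ be the multigraph obtained from $G$ by adding a copy of the edge $(1,1)$. For a set $H$ of its edges, let $v(H)$ be the number of incident vertices.

**Lemma 2.** *Under the assumptions of Proposition 3, let $|G|=m\in[1,D]$ and $v=v(\bar G)$. Then $\kappa_G=0$ unless $v\le m+1$, and*
$$
p^m\kappa_G^2\le t^{12m}\,k^{-2}\,n^{2-v}.
$$

*Proof.* Distinct vertices carry independent latent variables, so we may assume that $\bar G$ is connected.

**Step 1: condition on the column functions.** Let $g=(g_j)_j$. The law of total cumulance (Brillinger, 1969) states that
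$$
\kappa_G=\sum_{\mathcal H}\kappa\big(K_H(g):H\in\mathcal H\big),\qquad K_H(g)=\kappa\big((B_e)_{e\in H}\mid g\big),\tag{4}
$$
where $\mathcal H$ ranges over the partitions of the $m+1$ edges of $\bar G$.

The values of $f_i$ at any $t$ or fewer distinct points are independent and uniform. Given $g$, any $t$ or fewer layers are therefore independent. Expand $B=\sum_aB^a$ in $K_H$. Since $|H|\le t$, only terms with a single layer survive, and
$$
K_H(g)=\sum_{a\in\mathbb Z_q}\varphi_H\big((g_j(a))_j\big).
$$
Here $\varphi_H(y)$ is the cumulant of $(B^a_e)_{e\in H}$ given $g_j(a)=y_j$ for the columns $j$ of $H$. It does not depend on $a$.

If $H$ is disconnected, then $\varphi_H=0$ by independence. If a vertex has odd degree in $H$, flipping its sign shows that $\varphi_H=0$. We may thus restrict Eq. 4 to partitions whose parts are connected and have minimum degree at least two. Such parts satisfy
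$$
|H|\ge v(H).\tag{5}
$$
In particular, $\kappa_G\ne0$ requires $v\le m+1$.

**Step 2: expand each part in characters.** Let $\omega=e^{2\pi\sqrt{-1}/q}$, and write
$$
\varphi_H(y)=\sum_\xi\widehat\varphi_H(\xi)\,\omega^{\sum_j\xi_jy_j},
$$
where $\xi$ assigns an element of $\mathbb Z_q$ to each column of $H$. Adding the same constant to all $y_j$ leaves $\varphi_H$ unchanged, because the $f_i(a)$ are independent and uniform. Hence $\widehat\varphi_H(\xi)=0$ unless $\sum_j\xi_j=0$. We claim that
$$
|\widehat\varphi_H(\xi)|\le\mathbb E_y|\varphi_H(y)|\le|H|^{|H|}\,Q^{1-v(H)},\tag{6}
$$
where $y$ is uniform.

Fix a spanning tree $T$ of $H$, and call an edge *active* if $B^a_e\ne0$. Apart from its coefficient, the term of a partition $\pi$ in Eq. 3 has magnitude at most
$$
\prod_{P\in\pi}\Pr(\text{all edges of }P\cap T\text{ are active}\mid y).
$$
Give each part $P$ an independent copy of the variables $f_i(a),u_{ia},v_{ja}$, while $y$ remains shared. The mean of this product over $y$ is the probability that every edge of $T$ is active in the copy of its part. That event imposes $v(H)-1$ equalities in $\mathbb Z_q$ and $v(H)-1$ equalities in $[k]$. Each family of equalities forms a forest on independent uniform variables, because it arises from $T$ by splitting vertices. The probability is therefore $(qk)^{1-v(H)}$, which proves Eq. 6.

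**Step 3: count the surviving characters.** Fix a partition $\mathcal H$ with $w$ parts. Its term in Eq. 4 equals
$$
\sum_{(a_H,\xi_H)_{H\in\mathcal H}}\ \prod_H\widehat\varphi_H(\xi_H)\cdot\kappa\Big(\omega^{\sum_j\xi_{H,j}(g_{j0}+a_Hg_{j1})}:H\in\mathcal H\Big).\tag{7}
$$
By Eq. 3, the last cumulant has magnitude at most $w^w$. It vanishes unless the product of its arguments is the trivial character, since nontrivial characters have mean zero. Every nonzero summand therefore satisfies
$$
\sum_j\xi_{H,j}=0\ \text{ for all }H,\qquad\sum_H\xi_{H,j}=\sum_Ha_H\xi_{H,j}=0\ \text{ for all }j.\tag{8}
$$
If $w\ge2$, it also has $\xi_H\ne0$ for every $H$, because otherwise one argument of the cumulant is constant.

Form the incidence graph that joins each part $H$ to each of its vertices. It is connected and has $w+v$ nodes. The number of its links outside a spanning tree is
$$
\beta=\sum_Hv(H)-v-w+1\ge0.\tag{9}
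$$
Call a labeling of the links by $\mathbb Z_q$ a *flow* if it sums to zero at every node. A flow is determined by its values outside a spanning tree, so there are at most $q^\beta$ flows.

By Eq. 8, both $(\xi_{H,j})$ and $(a_H\xi_{H,j})$ are flows when extended by zero on the links to rows. We count the nonzero summands in two ways.

- Choosing the first flow and all the $a_H$ gives at most $q^{\beta+w}$ summands.
- If $w\ge2$ and $q$ is prime, the two flows determine every $a_H$, because $\xi_H\ne0$. This gives at most $q^{2\beta}$ summands.

Put $\mu=\min\{\beta,w-1\}$. In all cases, including $w=1$ and $q=1$, Eq. 7 has at most $q^{1+\beta+\mu}$ nonzero summands.

**Step 4: combine the bounds.** The number of partitions, the product $\prod_H|H|^{|H|}$ and the factor $w^w$ are each at most $(m+1)^{m+1}\le t^{2m}$. By Eq. 9, $\prod_HQ^{1-v(H)}=Q^{1-v-\beta}$. Therefore
$$
|\kappa_G|\le t^{6m}\max_{\mathcal H}\,Q^{1-v-\beta}q^{1+\beta+\mu}.
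$$
Eqs. 5 and 9 give $m\ge v+\beta+w-2$. Using $Q=qk$, $Q^2\ge np$ and $w\ge\mu$, we get
$$
\begin{aligned}
p^mQ^{2-2v-2\beta}q^{2+2\beta+2\mu}
&\le k^{-2}\Big(\frac p{Q^2}\Big)^{v-2+\beta}p^{w}q^{2\beta+2\mu}\\
&\le k^{-2}\,n^{2-v}\Big(\frac{pq^4}n\Big)^{\mu}\Big(\frac{q^2}n\Big)^{\beta-\mu}.
\end{aligned}
$$
The last two factors are at most one, since $q^2\le\rho\le\sqrt{n/p}\le n$. $\square$

### C.4 Proof of Proposition 3

There are at most $(2n)^{v-2}v^{2m}$ sets $G$ with $|G|=m$ and $v(\bar G)=v$. For $1\le m\le D$,
$$
\sum_{v=2}^{m+1}2^{v-2}v^{2m}\le t^{3m}.
$$
The mask is independent of $B$ and contains $G$ with probability $p^{|G|}$. Also $\kappa_\emptyset=\mathbb EB_{11}=0$. By Lemma 2, the mean over $\Omega$ of the sum in Lemma 1 is at most
$$
\frac1{k^2}\sum_{m=1}^D(16h^2t^{15})^m=\frac1{k^2}\sum_{m=1}^D(4t)^{-m}\le\frac1{7k}.
$$
Apply Lemma 1 to $P=(\widehat M_{11}-1/2)/h$ and average over $\Omega$. This gives
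$$
\mathbb E(\widehat M_{11}-M_{11})^2\ge\frac{6h^2}{7k}.
$$
The prior is invariant under row and column permutations, so the same bound holds for every entry. By Fact 2, the prior is supported on $\mathcal P_\rho$, and hence $R(\widehat M)\ge6h^2/(7k)$. Finally,
$$
\frac1k\ge\frac12\min\Big\{1,\frac q{\sqrt{np}}\Big\}\ge\frac1{2\sqrt{12}}\min\Big\{1,\sqrt{\frac\rho{np}}\Big\}.
$$
Substituting $h^2=t^{-16}/64$ completes the proof. $\square$

## D Related works

**Permutation-based models.** Shah et al. (2017) determined the minimax rate for strongly stochastically transitive matrices up to logarithms, and showed that SVT has rate $n^{-1/2}$ on that class. The faster algorithms cited in Section 1, and the level-set estimator of Graf et al. (2024), concern a single monotone component. Shah et al. (2019b) and Pananjady & Samworth (2022) derive lower bounds from planted clique and its hypergraph version. Their bounds concern adaptation to simple instances, while ours concern worst-case risk. Even et al. (2025b) and Carpentier & Verzelen (2025) give low-degree bounds for seriation, ranking and related problems.

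**Techniques.** Grouping the rows of one monotone matrix by their sums is due to Chatterjee (2015), and geometric bins are in the spirit of Birgé (1987). Fact 1 adds approximation from below, which lets all components share one error budget. The thresholding inequality in Appendix A.2 is the standard one for rank penalization (Bunea et al., 2011).

In the reduction, hiding one planted clique among simulated ones follows Kothari et al. (2023), and expanding one bit into a sparse cell follows Hajek et al. (2015).

In the low-degree proof, the use of random polynomials for limited independence goes back to Joffe (1974). Conditioning on latent variables within the Schramm–Wein method was developed by Even et al. (2025a). With one layer, our calculation is a signed version of the block-model bounds of Luo & Gao (2024). The factor $\sqrt\rho$ comes from the tile construction of Fact 2 and the count of pairs of flows in Lemma 2.
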